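\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[normalem]{ulem}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Minimally supported D-optimal designs for multi-term Mitscherlich
functions with an absolutely monotone variance function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-term Mitscherlich function is a constant plus $m$ powers of a
stimulus, with unknown coefficients and exponents. We consider positive
coefficients and exponents, a bounded range of stimuli, and responses from an
exponential family with known dispersion whose variance function is a power
series with non-negative coefficients. This includes the Poisson, Negative
Binomial, Gamma, and Inverse Gaussian distributions. We prove that for every
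$m$ the locally D-optimal approximate design is unique and uses exactly $2m+1$
stimuli, and we show how these stimuli move with the response distribution.
The proof rests on an interpolation inequality for real exponential sums. It
applies whenever the variance is the Laplace transform of a positive measure,
and so it also treats multi-exponential decay, multistage binary models, and
sums of Gaussian peaks of a common known width.
\end{abstract}

\section{Introduction\label{sec:intro}}

Many responses in pharmacology, physics, and biology are sums of several
components. Drug concentrations and decay counts follow a curve
$\sum_{k}\beta_{k}\exp\{-\gamma_{k}t\}$ in time $t$, and spectra are fitted
with peaks $\sum_{k}\beta_{k}\exp\{-(t-\tau_{k})^{2}/2\}$. For a stimulus $x$,
the corresponding model is the sum of powers
$\beta_{0}+\sum_{k}\beta_{k}x^{\gamma_{k}}$, which is Mitscherlich's function
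when there is only one power. In such applications the variance of the response
usually grows with its mean.

A design is locally D-optimal when it maximizes the determinant of the Fisher
information matrix at given parameter values. A model with $p$ parameters needs
at least $p$ different stimuli, and a design with exactly $p$ stimuli is called
minimally supported. These designs are easy to calculate, because the
determinant factorizes, and the search for an optimal design is often limited
to them. Whether this limitation is harmless has to be proved.

For normal responses with a constant variance, Mitscherlich's function was
studied in \cite{BL,HC}. Minimally supported D-optimal designs were shown to
exist in \cite{DMW} for two exponentials, and for three exponentials with
equally spaced rates. The complete class theory of \cite{Y,DM,YS,HYS} covers
many other models and criteria, and for sums of two or three exponentials it
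gives minimal support under restrictions on the rates \cite{YS}. These methods
work with the different entries of the information matrix, whose number
generally grows quadratically in $p$. A statement in \cite{DLY} for any number
of exponentials with constant variance is discussed in
Section~\ref{subsec:existing}.

For a variance that depends on the mean, the available results for such curves
concern few parameters. Exponential family responses were treated in \cite{DKB}
for the Michaelis-Menten and Emax curves, and the logarithm of a sum of two
exponentials was treated in \cite{YS}. Heidari, Manju, IJzerman-Boon, and van
den Heuvel \cite{H} determined the best design with three stimuli for
Mitscherlich's function and exponential family responses. They left open what
happens with more than three stimuli, and whether their results extend to
similar non-linear functions.

Here we answer both questions for variance functions that are power series with
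non-negative coefficients. For a sum of any number of powers with positive
coefficients, the best minimally supported design is the only D-optimal design.
We are not aware of an earlier result of this kind for an arbitrary number of
terms and a mean-dependent variance. The underlying theorem allows any real
exponents, any multiplicities, and any variance that is the Laplace transform
of a positive measure. Its proof uses one inequality that is linear in the
variance, and so it avoids counting the entries of the information matrix.

Section~\ref{sec:model} describes the model and the criterion.
Section~\ref{sec:designs} contains the main theorems and applies them to the
usual distributions. Section~\ref{sec:ext} compares them with earlier work and
extends them to certain non-integer power variances, to transformations, and to
other curves. Section~\ref{sec:disc} lists what remains open.

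\section{Statistical model\label{sec:model}}

We observe independent responses at stimuli $x\in[L,U]$, with
$0\leq L<U<\infty$. Each response has a density
$\exp\{[y\theta-b(\theta)]/\phi+c(y,\phi)\}$, with mean $\mu=b'(\theta)$ and
variance $\phi V(\mu)$. In terms of the canonical link function $g$ used in
\cite{H}, the variance function is $V=1/g'$. The mean is the multi-term
Mitscherlich function
\begin{equation}
\mu(x)=\beta_{0}+\sum_{k=1}^{m}\beta_{k}x^{\gamma_{k}},\qquad
\beta_{0},\ldots,\beta_{m}>0,\quad0<\gamma_{1}<\cdots<\gamma_{m},
\label{eq:model}
\end{equation}
where $m\geq1$ and all $p=2m+1$ parameters are unknown. We call a positive
function $V$ \emph{absolutely monotone} when
\begin{equation}
V(\mu)=\sum_{j=0}^{\infty}c_{j}\mu^{j}\quad\text{for all }\mu>0,
\qquad c_{j}\geq0.\label{eq:AM}
\end{equation}

\subsection{Fisher information}

An (approximate) design $\xi$ is a probability measure on $[L,U]$, which gives
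the fraction of the observations at each stimulus. Apart from the factor
$1/\phi$, the information per observation is
\begin{equation}
M(\xi)=\int\frac{\nabla\mu(x)\nabla\mu(x)^{T}}{V(\mu(x))}\,d\xi(x).
\label{eq:info}
\end{equation}
The gradient $\nabla\mu$ has the elements $1$, $x^{\gamma_{k}}$, and
$\beta_{k}x^{\gamma_{k}}\log(x)$, extended continuously to $x=0$.

\textbf{Remark:} We treat $\phi$ as known. For the Gaussian, Gamma, and Inverse
Gaussian distributions it may also be unknown. It is then orthogonal to the
other parameters and its information does not depend on the mean, so the
optimal design stays the same \cite{H}.

\subsection{D-optimality criterion}

A design is D-optimal when it maximizes the determinant $|M(\xi)|$ over all
designs. We formulate this problem more generally on the scale $t=\log(x)$. For
a list $\Lambda$ of real numbers $\lambda_{1}\leq\cdots\leq\lambda_{p}$, let
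$E_{\Lambda}$ be the $p$-dimensional space spanned by the functions
$t^{j}e^{\lambda t}$, where $\lambda$ occurs in $\Lambda$ more than $j$ times.
Let $\boldsymbol{f}$ be a vector of basis functions of $E_{\Lambda}$ and $v$ a
positive differentiable function on a compact interval $[A,B]$, with $A<B$. We
consider the information matrix
\begin{equation}
M(\xi)=\int_{[A,B]}\frac{\boldsymbol{f}(t)\boldsymbol{f}(t)^{T}}{v(t)}\,d\xi(t).
\label{eq:general}
\end{equation}
The choice of basis does not affect D-optimality. For $L>0$, the matrix
(\ref{eq:info}) has this form, with
$\Lambda=(0,\gamma_{1},\gamma_{1},\ldots,\gamma_{m},\gamma_{m})$ and
$v(t)=V(\mu(e^{t}))$.

For points $t_{1}<\cdots<t_{p}$, let $\ell_{i}$ be the unique function in
$E_{\Lambda}$ that equals one at $t_{i}$ and zero at the other points. Write
$\Delta(\boldsymbol{t})$ for the absolute value of the determinant with columns
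$\boldsymbol{f}(t_{1}),\ldots,\boldsymbol{f}(t_{p})$. The best minimally
supported design has equal weights, and its points maximize
\[
\Psi_{v}(\boldsymbol{t})=2\log\Delta(\boldsymbol{t})-\sum_{i=1}^{p}\log v(t_{i}).
\]
By Cramer's rule, the partial derivatives of $\Psi_{v}$ are
$\delta_{i}=2\ell_{i}'(t_{i})-v'(t_{i})/v(t_{i})$. A maximizer exists by
compactness, and it satisfies
\begin{equation}
\delta_{i}=0\ \text{ if }A<t_{i}<B,\qquad
\delta_{1}\leq0\ \text{ if }t_{1}=A,\qquad
\delta_{p}\geq0\ \text{ if }t_{p}=B.\label{eq:stat}
\end{equation}

\section{D-optimal designs\label{sec:designs}}

We first state an interpolation inequality, which holds for arbitrary exponents
and arbitrary points. The three theorems after it give the consequences for
designs.

\begin{thm}
\label{th:ineq}Let $\lambda_{1}\leq\cdots\leq\lambda_{p}$ and
$t_{1}<\cdots<t_{p}$ be real, and put
$\rho_{s}(t)=e^{st/2}-\sum_{i}\ell_{i}(t)e^{st_{i}/2}$. Then for all real $s$
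and $t$,
\begin{equation}
\sum_{i=1}^{p}\ell_{i}(t)^{2}e^{st_{i}}
\left[1+\{s-2\ell_{i}'(t_{i})\}(t-t_{i})\right]\leq e^{st}-\rho_{s}(t)^{2}.
\label{eq:ineq}
\end{equation}
\end{thm}

\begin{proof}
See Appendix B.
\end{proof}

Since $s$ is unrestricted, we can integrate (\ref{eq:ineq}) over $s$. We call
$v$ a \emph{Laplace transform} when
\begin{equation}
v(t)=\int_{\mathbb{R}}e^{st}\,d\nu(s)\label{eq:laplace}
\end{equation}
for a non-zero positive measure $\nu$, with a finite integral on an open
interval that contains $[A,B]$. Sums and products of Laplace transforms are
again Laplace transforms.

\begin{thm}
\label{th:main}Let $p\geq2$, let $\Lambda$ be any list of $p$ real numbers, and
let $v$ be a Laplace transform. Then (\ref{eq:stat}) has exactly one solution
$A\leq t_{1}<\cdots<t_{p}\leq B$. The design with weight $1/p$ at each of these
points is the unique D-optimal design for (\ref{eq:general}).
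\end{thm}

\begin{proof}
See Appendix B.
\end{proof}

Thus any solution of the first-order conditions for $p$ points is better than
every other design, whatever its number of points. For model (\ref{eq:model})
we can also say which boundaries are used.

\begin{thm}
\label{th:mitsch}If $V$ is absolutely monotone, then model (\ref{eq:model}) has
a unique D-optimal design on $[L,U]$. It gives equal weights to $p=2m+1$
stimuli $x_{1}^{\mathrm{opt}}<\cdots<x_{p}^{\mathrm{opt}}$, and
$x_{1}^{\mathrm{opt}}=L$. If $V$ is a polynomial of degree at most two, then
$x_{p}^{\mathrm{opt}}=U$. Otherwise there is a finite $U_{0}$, depending on
$L$, $V$, and the parameters, such that the design is the same for all
$U\geq U_{0}$.
\end{thm}

\begin{proof}
See Appendix B.
\end{proof}

When the sample size is a multiple of $p$, equal replication of these stimuli
is therefore also the best exact design. The condition
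$\mu g''(\mu)+2g'(\mu)\geq0$, under which \cite{H} placed the third stimulus at
$U$, reads $\mu V'(\mu)\leq2V(\mu)$. An absolutely monotone $V$ satisfies it
for all $\mu>0$ exactly when its degree is at most two. Within our class, their
condition is thus necessary and sufficient for the design to use every upper
boundary $U$.

\begin{thm}
\label{th:order}Let $V$ and $\tilde{V}$ be absolutely monotone, with
$\tilde{V}/V$ non-decreasing. Then the corresponding optimal stimuli for model
(\ref{eq:model}) on $[L,U]$ satisfy
$\tilde{x}_{i}^{\mathrm{opt}}\leq x_{i}^{\mathrm{opt}}$ for $i=1,\ldots,p$.
\end{thm}

\begin{proof}
See Appendix B.
\end{proof}

Theorem~\ref{th:main} does not need an intercept or positive exponents, and it
allows a transformation of the mean.

\begin{cor}
\label{cor:trans}Let $L>0$ and let $\eta(x)=\sum_{k}\beta_{k}x^{\gamma_{k}}$ be
a finite sum with positive coefficients and distinct real exponents. In each
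term, let both parameters, only the coefficient, or neither be unknown, with
$p\geq2$ unknown parameters in total. Let the mean be $\psi(\eta(x))$, with
$\psi'\neq0$. If $W(\eta)=V(\psi(\eta))/\psi'(\eta)^{2}$ is absolutely
monotone, then the D-optimal design is unique and has equal weights at $p$
stimuli.
\end{cor}

\begin{proof}
The information matrix is (\ref{eq:general}) with $v(t)=W(\eta(e^{t}))$, where
$\gamma_{k}$ occurs in $\Lambda$ once for each unknown parameter in its term.
Expanding the powers of $\eta$ in the series for $W$ writes $v$ as a convergent
series of exponentials with non-negative coefficients. Hence
Theorem~\ref{th:main} applies.
\end{proof}

With $x=e^{-t}$ and $\psi(\eta)=\eta$, the corollary covers decay curves with
any number of positive exponential terms on a bounded time interval.

\subsection{Examples}

Of the twelve types of natural exponential families whose variance function is
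a polynomial of degree at most three \cite{LM}, all except the Binomial satisfy
(\ref{eq:AM}) in their usual form. Table~\ref{tab:dist} lists the best known.
The ratio of each variance function to the one above it is increasing. By
Theorem~\ref{th:order}, no optimal stimulus increases when we move down the
table.

\begin{table}[h]
\caption{Distributions for which model (\ref{eq:model}) has a unique D-optimal
design, with $2m+1$ stimuli.\label{tab:dist}}
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Distribution & $V(\mu)$ & $x_{1}^{\mathrm{opt}}$ & $x_{p}^{\mathrm{opt}}$\\
\hline\hline
Gaussian & $1$ & $L$ & $U$\\ \hline
Poisson & $\mu$ & $L$ & $U$\\ \hline
Negative Binomial & $\mu+\mu^{2}/\kappa$ & $L$ & $U$\\ \hline
Gamma & $\mu^{2}$ & $L$ & $U$\\ \hline
Inverse Gaussian & $\mu^{3}$ & $L$ & below $U$ for large $U$\\ \hline
\end{tabular}
\end{table}

\textbf{\uline{Gaussian Distribution:}} Here $\nu$ is a point mass at zero. The
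design does not depend on the coefficients, so $\beta_{0}$ may be arbitrary and
$\beta_{1},\ldots,\beta_{m}$ only need to be non-zero.

\textbf{\uline{Poisson and Negative Binomial Distribution:}} For the Poisson
distribution, $\nu$ has mass $\beta_{0}$ at zero and mass $\beta_{k}$ at
$\gamma_{k}$. Both boundaries are used, and the $2m-1$ interior stimuli satisfy
$2\ell_{i}'(x_{i})=\mu'(x_{i})/\mu(x_{i})$, with $\ell_{i}$ now written as a
function of $x$. For the Negative Binomial distribution with known shape
$\kappa$, each stimulus lies between its Poisson and its Gamma counterpart.

\textbf{\uline{Gamma and Inverse Gaussian Distribution:}} The measure $\nu$ is
the two-fold or three-fold convolution of the Poisson measure above. For $m=1$,
$\mu(x)=0.5+x$, and $[L,U]=[0,15]$, the middle stimuli reported in \cite{H} are
$5.52$, $2.67$, $0.90$, and $0.36$ for Gaussian, Poisson, Gamma, and Inverse
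Gaussian responses. Theorem~\ref{th:order} explains this order, and
Theorem~\ref{th:mitsch} shows that additional stimuli cannot improve the best
three-point designs.

\textbf{\uline{Binomial Distribution:}} The function $V(\mu)=\mu(1-\mu)$ is not
absolutely monotone, and the conclusion of Corollary~\ref{cor:trans} can fail
for it. Take the success probability $x+\beta_{1}+\beta_{2}x^{-1}$ on
$[1/32,25/32]$, with only $\beta_{1}$ and $\beta_{2}$ unknown. For small
positive values of these two parameters, no two-point design is D-optimal
(Appendix C). The same holds for a Poisson response with mean
$x-x^{2}+\beta_{1}+\beta_{2}x^{-1}$. Hence neither the condition on the
variance nor the positivity of the coefficients can simply be dropped from the
corollary. Binomial responses with other transformations are covered in
Section~\ref{subsec:trans}.

\section{Relations to Earlier Work and Extensions\label{sec:ext}}

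We now place Theorem~\ref{th:ineq} next to its classical polynomial version. We
then weaken the condition on the variance, and we apply
Theorem~\ref{th:main} to curves that are not sums of powers.

\subsection{Existing D-Optimal Designs\label{subsec:existing}}

When $s$ and all $\lambda_{k}$ are zero, $E_{\Lambda}$ consists of polynomials
and (\ref{eq:ineq}) is an equality. This is the Hermite interpolation identity
from which Fej\'er \cite{F} derived $\sum_{i}\ell_{i}^{2}\leq1$ at the points
that maximize the Vandermonde determinant. Weighted polynomial regression was
treated in \cite{KS}. Our step from Theorem~\ref{th:ineq} to optimality is
Fej\'er's, combined with the argument of the equivalence theorem \cite{KW}. The
additional work lies in (\ref{eq:ineq}) itself, because for general exponents
the products $\ell_{i}\ell_{j}$ span too large a space for Hermite
interpolation at $p$ points.

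With a constant $v$, Theorem~\ref{th:main} gives the minimal support found in
\cite{HC,DMW} on bounded intervals. For constant variance, Theorem 4.1 of the
preprint \cite{DLY} states that a minimally supported D-optimal design exists
for any number of exponentials. It builds on their Section 2, where Theorem
2.2(b) asserts that regression vectors of different lengths guarantee such a
design. That criterion does not hold in general: the vectors $(1,0)$, $(0,2)$,
and $(1,2)$ have different lengths, but their unique D-optimal design uses all
three. We do not use the results of \cite{DLY}.

\subsection{Weighted Least Squares and Power Variances}

The matrix (\ref{eq:info}) is also the criterion for weighted least squares
with variance proportional to $V(\mu)$, whatever the distribution. Our results
therefore apply to the combined error models $c_{0}+c_{2}\mu^{2}$ and
$(c_{0}+c_{1}\mu)^{2}$ with non-negative constants. A non-integer power
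$\mu^{r}$ is not absolutely monotone. For the existence of a minimally
supported optimal design, however, a condition on finitely many derivatives is
enough.

\begin{thm}
\label{th:hankel}Let $p\geq2$ and let $\Lambda$ be any list of $p$ real
numbers. Assume that $v$ is positive and $2p$ times continuously
differentiable, and that the matrix $(v^{(i+j)}(t))_{i,j=0}^{p}$ is positive
semi-definite for every $t\in[A,B]$. Then equal weights at any solution of
(\ref{eq:stat}) give a D-optimal design for (\ref{eq:general}).
\end{thm}

\begin{proof}
See Appendix C.
\end{proof}

\begin{cor}
\label{cor:power}Let $L>0$, let the mean be a sum $\eta(x)$ as in
Corollary~\ref{cor:trans}, and let $V(\mu)=\mu^{r}$ for a real number
$r\geq p-1$. Then there is a D-optimal design with equal weights at $p$
stimuli.
\end{cor}

\begin{proof}
FitzGerald and Horn \cite{FH} proved that the entrywise $r$th power of an
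$n\times n$ positive semi-definite matrix with positive entries is positive
semi-definite when $r\geq n-2$. The matrix with entries $\eta(e^{t+(i+j)h})$,
$0\leq i,j\leq p$, is a sum of positive semi-definite matrices of rank one.
Hence $(v(t+(i+j)h))_{i,j=0}^{p}$ is positive semi-definite for
$v(t)=\eta(e^{t})^{r}$. Taking difference quotients in the rows and columns and
letting $h\rightarrow0$ gives the condition of Theorem~\ref{th:hankel}.
\end{proof}

\subsection{Transformations and Other Non-linear Functions\label{subsec:trans}}

Table~\ref{tab:trans} gives combinations to which Corollary~\ref{cor:trans}
applies. Its first row contains the one-hit, Weibull, and multistage models for
a binary response.

\begin{table}[h]
\caption{Transformations $\psi$ for which $W$ is absolutely
monotone.\label{tab:trans}}
\centering
\begin{tabular}{|l|c||c|}
\hline
Response & $\psi(\eta)$ & $W(\eta)$\\ \hline\hline
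Binomial proportion & $1-e^{-\eta}$ & $e^{\eta}-1$\\ \hline
Binomial proportion & $\eta/(1+\eta)$ & $\eta(1+\eta)^{2}$\\ \hline
Poisson & $e^{-\eta}$ & $e^{\eta}$\\ \hline
Gaussian & $\log(\eta)$ & $\eta^{2}$\\ \hline
$V(\mu)=\mu^{r}$, $r\in\{0,1,2,3,4\}$ & $1/\eta$ & $\eta^{4-r}$\\ \hline
\end{tabular}
\end{table}

A factor that is common to all elements of the gradient can be moved into $v$.
Consider $m$ Gaussian peaks of a common known width on a known background
$\beta_{0}\geq0$,
\[
\mu(t)=\beta_{0}+\sum_{k=1}^{m}\beta_{k}\exp\{-(t-\tau_{k})^{2}/2\},
\]
with unknown heights $\beta_{k}>0$ and unknown distinct positions $\tau_{k}$.
The gradient is $e^{-t^{2}/2}$ times a basis of $E_{\Lambda}$, where each
$\tau_{k}$ occurs twice in $\Lambda$. Thus $v(t)=e^{t^{2}}V(\mu(t))$. Both
$e^{t^{2}/2}$ and $e^{t^{2}/2}\mu(t)$ are Laplace transforms, so $v$ is one for
the first four distributions in Table~\ref{tab:dist}. For these distributions,
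the D-optimal design on any compact interval is unique and has exactly $2m$
points.

The same device applies to the four-parameter logistic curve
$\mu=(\beta_{4}+\beta_{1}z)/(1+z)$, with $z=(x/\beta_{2})^{\beta_{3}}$, all
parameters positive, $\beta_{1}\neq\beta_{4}$, and $L>0$. Its gradient is
$(1+z)^{-2}$ times a basis of the span of $1$, $z$, $z\log(z)$, and $z^{2}$.
The function $v=(1+z)^{4}V(\mu)$ is a polynomial in $z$ with non-negative
coefficients for every distribution in Table~\ref{tab:dist}. This also holds
for a Binomial proportion with $\beta_{1},\beta_{4}<1$. In all these cases the
D-optimal design is unique and has four stimuli. The Gaussian case was studied
in \cite{LiM}.

\section{Summary and Discussion\label{sec:disc}}

We showed that limiting the search to minimally supported designs loses nothing
for a sum of powers with positive coefficients and an absolutely monotone
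variance function. The locally D-optimal design is unique for every number of
terms. For the multi-term Mitscherlich function it always uses the smallest
stimulus, and a faster growing variance can only move its stimuli downwards.
The reason is inequality (\ref{eq:ineq}), which holds for every exponential
variance and therefore for every mixture of such variances.

Several cases are not settled here. Corollary~\ref{cor:power} leaves out the
non-integer powers $r<p-1$. Our counterexamples contain known terms, so they do
not decide model (\ref{eq:model}) itself for a Binomial response or for
coefficients of mixed signs. We also did not treat an unknown Negative Binomial
shape, or sample sizes that are not a multiple of $p$. Finally, the designs
depend on the assumed parameter values, and they leave no degrees of freedom
for testing the fit of the mean function.

\section*{Appendix A}

This appendix collects the properties of exponential sums that we need. Two of
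them are classical \cite[Part V]{PS}. A non-zero element of $E_{\Lambda}$ has
at most $p-1$ real zeros, counted with multiplicity. If the exponents are
distinct and there are $p-1$ zeros, then by Descartes' rule the $p$
coefficients are non-zero and alternate in sign.

It follows that interpolation at $p$ points, counted with multiplicity, has a
unique solution in $E_{\Lambda}$. The zeros of $\ell_{i}$ are the points
$t_{j}$ with $j\neq i$, and they are simple. Hence
\begin{equation}
\operatorname{sign}\ell_{i}(t)=\operatorname{sign}\prod_{j\neq i}
\frac{t-t_{j}}{t_{i}-t_{j}}.\label{eq:sign}
\end{equation}
The space $E_{\Lambda}$ is the kernel of $\prod_{k}(D-\lambda_{k})$, with
$D=d/dt$. Solutions of this differential equation with fixed initial values
depend continuously on $\Lambda$. Therefore $\ell_{i}$ and $\ell_{i}'$ do too,
also when exponents coincide.

The first lemma says that a truncated sum has the sign of the term at which it
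is cut, as in Bonferroni's inequalities.

\begin{lem}
\label{lem:trunc}Let $h(z)=\sum_{l=1}^{p}b_{l}e^{\alpha_{l}z}$, with
$\alpha_{1}<\cdots<\alpha_{p}$, be non-zero and have real zeros
$z_{1}<\cdots<z_{p-1}$. Put $z_{0}=-\infty$ and $z_{p}=\infty$. Then for
$k=1,\ldots,p$,
\[
b_{k}\sum_{l\leq k}b_{l}e^{\alpha_{l}z}\geq0\ \text{ if }z\geq z_{k-1},
\qquad
b_{k}\sum_{l\geq k}b_{l}e^{\alpha_{l}z}\geq0\ \text{ if }z\leq z_{k}.
\]
\end{lem}

\begin{proof}
The second statement is the first one for $h(-z)$. We prove the first by
induction on $p$. It is trivial for $k=1$. It holds for $k=p$, because $h$ has
the sign of $b_{p}$ beyond its last zero.

Let $1<k<p$. Choose a non-zero sum $h_{1}$ with exponents
$\alpha_{1},\ldots,\alpha_{p-1}$ that vanishes at $z_{1},\ldots,z_{p-2}$. Its
coefficients are non-zero, so we can scale it to have first coefficient
$b_{1}$. Then $h_{2}=h-h_{1}$ has exponents $\alpha_{2},\ldots,\alpha_{p}$,
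last coefficient $b_{p}$, and the same zeros $z_{1},\ldots,z_{p-2}$. The
coefficients of $h$, $h_{1}$, and $h_{2}$ all alternate. Hence each coefficient
of $h_{1}$ and $h_{2}$ has the sign of the corresponding $b_{l}$.

The first $k$ terms of $h$ are the sum of the first $k$ terms of $h_{1}$ and
the first $k-1$ terms of $h_{2}$. By induction, these two parts have the sign
of $b_{k}$ or vanish, for $z\geq z_{k-1}$ and $z\geq z_{k-2}$ respectively.
\end{proof}

\begin{lem}
\label{lem:end}If $p\geq2$, then $\ell_{1}'(t_{1})<\lambda_{1}$ and
$\ell_{p}'(t_{p})>\lambda_{p}$. Consequently, a solution of (\ref{eq:stat}) has
$t_{1}=A$ if $v'/v\geq2\lambda_{1}$ on $[A,B]$, and it has $t_{p}=B$ if
$v'/v\leq2\lambda_{p}$ on $[A,B]$.
\end{lem}

\begin{proof}
The derivative of $e^{-\lambda_{p}t}\ell_{p}(t)$ is a non-zero element of an
exponential space of dimension $p-1$. By Rolle's theorem it has $p-2$ zeros
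between $t_{1}$ and $t_{p-1}$, so it has none in $[t_{p-1},\infty)$. It is
positive there, because $\ell_{p}(t_{p-1})=0<\ell_{p}(t_{p})$. At $t_{p}$ this
gives $\ell_{p}'(t_{p})>\lambda_{p}$. The inequality for $\ell_{1}$ follows by
reflection. The conditions on $v$ then give $\delta_{1}<0$ and $\delta_{p}>0$,
respectively.
\end{proof}

\section*{Appendix B}

This appendix proves Theorems \ref{th:ineq} to \ref{th:order}.

\subsection*{Proof of Theorem \ref{th:ineq}}

Both sides of (\ref{eq:ineq}) are equal when $t$ is one of the $t_{i}$, so we
exclude this case. By continuity we may assume that the $\lambda_{k}$ are
distinct. Replacing each $\lambda_{k}$ by $\lambda_{k}-s/2$ changes
$\ell_{i}(t)$ into $\ell_{i}(t)e^{-s(t-t_{i})/2}$. After division by $e^{st}$,
this reduces (\ref{eq:ineq}) to the case $s=0$. Since $E_{\Lambda}$ is
translation invariant, we may also take $t=0$. Put
\[
a_{i}=\ell_{i}(0),\qquad w_{i}=-a_{i}t_{i},\qquad
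q(u)=1-\sum_{i=1}^{p}a_{i}e^{ut_{i}}.
\]
We have to show that
\[
G=1-q(0)^{2}-\sum_{i=1}^{p}a_{i}^{2}\left[1+2t_{i}\ell_{i}'(t_{i})\right]\geq0.
\]

\emph{Step 1: the signs of $q$.} Interpolation reproduces $e^{\lambda_{k}t}$,
so $q(\lambda_{k})=0$ for all $k$. As $q$ has $p+1$ terms, these are its only
zeros and they are simple. By Rolle's theorem,
$q'(u)=\sum_{i}w_{i}e^{ut_{i}}$ has zeros
$\zeta_{k}\in(\lambda_{k},\lambda_{k+1})$ for $k=1,\ldots,p-1$, and it has no
others. Hence $\operatorname{sign}(w_{i})=\varepsilon(-1)^{i}$ for a fixed
$\varepsilon\in\{-1,1\}$. To the right of $\lambda_{p}$, the function $q'$ has
the sign of $w_{p}$, and so does $q$. With $\lambda_{0}=\zeta_{0}=-\infty$ and
$\lambda_{p+1}=\zeta_{p}=\infty$, we obtain
\begin{equation}
\operatorname{sign}q(u)=\varepsilon(-1)^{k}\quad\text{for }
\lambda_{k}<u<\lambda_{k+1},\quad k=0,\ldots,p.\label{eq:signq}
\end{equation}

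\emph{Step 2: an identity for $G$.} Define $\pi_{ik}$ by
$\ell_{i}(t_{i}+z)=\sum_{k}\pi_{ik}e^{\lambda_{k}z}$, and let
\[
Q_{i}(\lambda)=\int_{0}^{\lambda}q(u)e^{-ut_{i}}\,du
=\frac{1-e^{-\lambda t_{i}}}{t_{i}}-a_{i}\lambda
-\sum_{j\neq i}a_{j}\frac{e^{\lambda(t_{j}-t_{i})}-1}{t_{j}-t_{i}}.
\]
The sum $\sum_{k}\pi_{ik}e^{\lambda_{k}z}$ equals $1$ at $z=0$, equals $a_{i}$
at $z=-t_{i}$, and vanishes at $z=t_{j}-t_{i}$ for $j\neq i$. Furthermore,
$\sum_{k}\pi_{ik}\lambda_{k}=\ell_{i}'(t_{i})$. Therefore
\[
\sum_{k}\pi_{ik}Q_{i}(\lambda_{k})
=\frac{1-a_{i}}{t_{i}}-a_{i}\ell_{i}'(t_{i})
+\sum_{j\neq i}\frac{a_{j}}{t_{j}-t_{i}}.
\]
We multiply this by $-2w_{i}=2a_{i}t_{i}$ and sum over $i$. In the double sum,
the terms for $(i,j)$ and $(j,i)$ add up to $-2a_{i}a_{j}$. The result is
\[
2\sum_{i}a_{i}-\Big(\sum_{i}a_{i}\Big)^{2}
-\sum_{i}a_{i}^{2}\left[1+2t_{i}\ell_{i}'(t_{i})\right],
\]
which equals $G$. Thus
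\begin{equation}
G=-2\sum_{i=1}^{p}w_{i}\sum_{k=1}^{p}\pi_{ik}Q_{i}(\lambda_{k}).\label{eq:G}
\end{equation}

\emph{Step 3: reduction to the terms with $k=i$.} For $1\leq k\leq p-1$, put
\[
P_{ik}=\sum_{l\leq k}\pi_{il}\ \text{ if }k<i,\qquad
P_{ik}=\sum_{l\leq k}\pi_{il}-1=-\sum_{l>k}\pi_{il}\ \text{ if }k\geq i.
\]
The function $\ell_{i}(t_{i}+z)$ has $i-1$ negative and $p-i$ positive zeros,
and it has sign $(-1)^{p-i}$ for large $z$. So
$\operatorname{sign}(\pi_{ik})=(-1)^{i+k}$. We apply Lemma~\ref{lem:trunc} to
this function at $z=0$. For $k<i$ we use its first statement with index $k$,
and for $k\geq i$ its second statement with index $k+1$. Both give
\[
(-1)^{i+k}P_{ik}\geq0.
\]
(These are inequalities of Gantmacher-Krein type for partial Laplace expansions
of a totally positive determinant; see \cite{FV}.) Summation by parts and
(\ref{eq:signq}) now give
\begin{equation}
w_{i}\Big[\sum_{k}\pi_{ik}Q_{i}(\lambda_{k})-Q_{i}(\lambda_{i})\Big]
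=-\sum_{k=1}^{p-1}w_{i}P_{ik}\int_{\lambda_{k}}^{\lambda_{k+1}}
q(u)e^{-ut_{i}}\,du\leq0.\label{eq:step3}
\end{equation}

\emph{Step 4: the remaining sum.} By the definition of $Q_{i}$,
\[
\sum_{i}w_{i}Q_{i}(\lambda_{i})
=\int_{0}^{\infty}q(u)\sum_{i:\lambda_{i}>u}w_{i}e^{-ut_{i}}\,du
-\int_{-\infty}^{0}q(u)\sum_{i:\lambda_{i}<u}w_{i}e^{-ut_{i}}\,du.
\]
The inner sums are truncations of $q'$, evaluated at $-u$, so
Lemma~\ref{lem:trunc} applies to them. Let $\lambda_{k}<u<\lambda_{k+1}$.

If $u>0$, the inner sum runs over $i\geq k+1$ and is empty for $k=p$. For $k<p$
we have $-u<u<\lambda_{k+1}<\zeta_{k+1}$, so the sum has the sign of $w_{k+1}$
or vanishes. By (\ref{eq:signq}), the first integrand is non-positive.

If $u<0$, the inner sum runs over $i\leq k$ and is empty for $k=0$. For $k>0$
we have $-u>u>\lambda_{k}>\zeta_{k-1}$, so the sum has the sign of $w_{k}$ or
vanishes. The second integrand is therefore non-negative.

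Hence $\sum_{i}w_{i}Q_{i}(\lambda_{i})\leq0$. Together with (\ref{eq:G}) and
(\ref{eq:step3}), this gives $G\geq0$.

\subsection*{Proof of Theorem \ref{th:main}}

Take any solution of (\ref{eq:stat}). One exists, because $\Psi_{v}$ has a
maximizer. Integration of (\ref{eq:ineq}) with respect to $\nu$ gives
\[
\sum_{i}\ell_{i}(t)^{2}v(t_{i})\left[1-\delta_{i}(t-t_{i})\right]
\leq v(t)-\int\rho_{s}(t)^{2}\,d\nu(s).
\]
By (\ref{eq:stat}), the product $\delta_{i}(t-t_{i})$ is non-positive for
$t\in[A,B]$. Hence
\begin{equation}
\sum_{i}\ell_{i}(t)^{2}v(t_{i})\leq v(t)-\int\rho_{s}(t)^{2}\,d\nu(s)
\leq v(t),\qquad t\in[A,B].\label{eq:fejer}
\end{equation}
Let $\xi^{*}$ have equal weights at the $t_{i}$. In the basis
$\ell_{1},\ldots,\ell_{p}$, the matrix $M(\xi^{*})$ is diagonal with entries
$1/[p\,v(t_{i})]$. For any design $\xi$, it follows that
\[
\operatorname{tr}\left[M(\xi^{*})^{-1}M(\xi)\right]
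=p\int\frac{\sum_{i}\ell_{i}(t)^{2}v(t_{i})}{v(t)}\,d\xi(t)\leq p.
\]
The inequality between the arithmetic and geometric mean of the eigenvalues
gives $|M(\xi)|\leq|M(\xi^{*})|$, so $\xi^{*}$ is D-optimal. If $\xi$ is also
D-optimal, then $M(\xi)=M(\xi^{*})$, and $\xi$ is concentrated on points with
$\int\rho_{s}(t)^{2}d\nu(s)=0$. We distinguish two cases.

Suppose first that $\nu$ has mass outside $[2\lambda_{1},2\lambda_{p}]$. For
$s$ outside this interval, $\rho_{s}$ is a non-zero element of an exponential
space of dimension $p+1$. It vanishes at the $t_{i}$ and hence nowhere else. So
$\xi$ is concentrated on the $t_{i}$.

Otherwise $2\lambda_{1}\leq v'/v\leq2\lambda_{p}$, and Lemma~\ref{lem:end}
gives $t_{1}=A$ and $t_{p}=B$. By (\ref{eq:sign}), the product
$\ell_{1}\ell_{p}$ does not change sign on $[A,B]$ and vanishes only at the
$t_{i}$. The entry $\int\ell_{1}\ell_{p}v^{-1}d\xi$ of $M(\xi)$ is zero, so
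again $\xi$ is concentrated on the $t_{i}$.

In both cases the diagonal of $M(\xi)$ shows that $\xi=\xi^{*}$. Since every
solution of (\ref{eq:stat}) gives this unique design, there is only one
solution.

\subsection*{Proof of Theorem \ref{th:mitsch}}

Let first $L>0$. By (\ref{eq:model}) and (\ref{eq:AM}), the function
$v(t)=V(\mu(e^{t}))$ is a Laplace transform with $\nu$ concentrated on
$[0,\infty)$. Theorem~\ref{th:main} gives the unique design. Since
$v'\geq0$ and $\lambda_{1}=0$, Lemma~\ref{lem:end} gives
$x_{1}^{\mathrm{opt}}=L$. If $V$ has degree at most two, then $\nu$ is
concentrated on $[0,2\gamma_{m}]$, and the same lemma gives
$x_{p}^{\mathrm{opt}}=U$.

Now let $L=0$, and regard all functions as functions of $x$. They are
continuous on $[0,U]$, and $V(\mu(0))>0$. For $E_{\Lambda}$, and for
$E_{\Lambda}$ extended by a positive exponent, the bound on the number of
distinct zeros remains valid on $[0,\infty)$. Indeed, the operator $x\,d/dx$
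removes the constant term and lowers the dimension by one, and Rolle's theorem
places its zeros in $(0,\infty)$.

Take $L_{n}\downarrow0$ and a subsequence along which the optimal stimuli on
$[L_{n},U]$ converge. The optimal determinants do not decrease, so the limits
$0=x_{1}<\cdots<x_{p}$ are distinct, and the functions $\ell_{i}$ converge. By
Fatou's lemma, (\ref{eq:fejer}) holds for the limit design at every
$x\in(0,U]$. It holds trivially at the support point $x=0$. So the limit design
is D-optimal. The two cases in the previous proof show that it is unique; in
the second case, $x_{p}=U$ and the sign of $\ell_{1}\ell_{p}$ are inherited
from $L_{n}>0$. For $V$ of degree at most two we get $x_{p}=U$ in the same way.
By uniqueness, the optimal stimuli are continuous at $L=0$.

Finally, let $c_{j}>0$ for some $j\geq3$. Then
$V(\mu(x))\geq c_{j}\beta_{m}^{j}x^{j\gamma_{m}}$. The vector
$\nabla\mu(x)/\sqrt{V(\mu(x))}$ is thus bounded on $[L,\infty)$ and tends to
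zero as $x\rightarrow\infty$. Hence there is a best equally weighted $p$-point
design on $[L,\infty)$. Let $U_{0}$ be its largest stimulus. For $U\geq U_{0}$
it is also the best such design on $[L,U]$, and so it is the D-optimal design.

\subsection*{Proof of Theorem \ref{th:order}}

We use the lattice argument of Topkis \cite{T}. By continuity at $L=0$, we may
assume that $L>0$. Differentiation of the interpolation conditions gives
$\partial\ell_{i}(t)/\partial t_{j}=-\ell_{i}'(t_{j})\ell_{j}(t)$. By
(\ref{eq:sign}) and the simplicity of the zeros, we obtain for $i\neq j$
\[
\frac{\partial^{2}\log\Delta}{\partial t_{i}\partial t_{j}}
=-\ell_{i}'(t_{j})\ell_{j}'(t_{i})>0.
\]
Let $\boldsymbol{t}$ and $\tilde{\boldsymbol{t}}$ be the two optimal vectors of
points, and let $\boldsymbol{t}^{+}$ and $\boldsymbol{t}^{-}$ be their
elementwise maximum and minimum. These four vectors are the corners of a
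parallelogram of strictly increasing vectors. Its sides
$\boldsymbol{t}-\boldsymbol{t}^{-}$ and
$\tilde{\boldsymbol{t}}-\boldsymbol{t}^{-}$ are non-negative and have disjoint
supports. Integration of the mixed derivative over the parallelogram gives
$\Delta(\boldsymbol{t}^{+})\Delta(\boldsymbol{t}^{-})\geq
\Delta(\boldsymbol{t})\Delta(\tilde{\boldsymbol{t}})$.

Since $\mu$ is increasing, $\tilde{v}/v$ is non-decreasing. This implies
$v(t_{i}^{+})\tilde{v}(t_{i}^{-})\leq v(t_{i})\tilde{v}(\tilde{t}_{i})$ for all
$i$. Consequently,
\[
\Psi_{v}(\boldsymbol{t}^{+})+\Psi_{\tilde{v}}(\boldsymbol{t}^{-})
\geq\Psi_{v}(\boldsymbol{t})+\Psi_{\tilde{v}}(\tilde{\boldsymbol{t}}).
\]
So $\boldsymbol{t}^{+}$ also maximizes $\Psi_{v}$, and uniqueness gives
$\boldsymbol{t}^{+}=\boldsymbol{t}$.

\section*{Appendix C}

This appendix proves Theorem~\ref{th:hankel} and verifies the counterexamples.

\subsection*{Proof of Theorem \ref{th:hankel}}

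Fix a solution of (\ref{eq:stat}) and a point $t\in[A,B]$ different from the
$t_{i}$. Define the linear functional
\[
\mathcal{F}(h)=h(t)-\sum_{i}\ell_{i}(t)^{2}
\left[h(t_{i})+\{h'(t_{i})-2\ell_{i}'(t_{i})h(t_{i})\}(t-t_{i})\right].
\]
It suffices to show that $\mathcal{F}(v)\geq0$. Then (\ref{eq:stat}) gives
$\sum_{i}\ell_{i}(t)^{2}v(t_{i})\leq v(t)$, and optimality follows as in the
proof of Theorem~\ref{th:main}.

For a linear combination $\mathcal{G}$ of the $2p+1$ functionals $h(t)$,
$h(t_{i})$, and $h'(t_{i})$, let $\hat{\mathcal{G}}(s)$ be its value at the
function $\tau\mapsto e^{s\tau}$. The map
$\mathcal{G}\mapsto\hat{\mathcal{G}}$ is injective. The combinations with
$\hat{\mathcal{G}}\geq0$ on $\mathbb{R}$ form a closed finite-dimensional
convex cone that contains no line. Each element of this cone is a sum of
elements of its extreme rays. The cone contains $\mathcal{F}$ by
Theorem~\ref{th:ineq}. So we only need $\mathcal{G}(v)\geq0$ for a non-zero
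$\mathcal{G}$ on an extreme ray.

Let $Z$ be the shortest list with $\hat{\mathcal{G}}\in E_{Z}$, and let
$N\leq2p+1$ be its length. The list consists of the points used by
$\mathcal{G}$, with a point repeated when the derivative is used there. The
real zeros of $\hat{\mathcal{G}}$ have even multiplicity. They are therefore
the zeros of $R^{2}$, for a real-rooted monic polynomial $R$ of degree $k$ with
$2k\leq N-1$.

Suppose that $2k<N-1$. Then some $h\in E_{Z}$ that is not proportional to
$\hat{\mathcal{G}}$ has all these zeros, with their multiplicities. By the
minimality of $Z$, we have $h=O(\hat{\mathcal{G}})$ at $\pm\infty$, so
$h/\hat{\mathcal{G}}$ is bounded. Hence $\hat{\mathcal{G}}\pm\epsilon h\geq0$
for small $\epsilon>0$, which contradicts extremality. Thus $N=2k+1$.

The functional $\mathcal{G}$ vanishes on the kernel of $R(D)^{2}$, because its
value at $\tau^{j}e^{s\tau}$ is $\hat{\mathcal{G}}^{(j)}(s)$. Choose a real
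$s_{0}$ with $R(s_{0})\neq0$. Interpolate $v$ at the $2k+1$ points of $Z$ by
$h_{0}(\tau)+Ce^{s_{0}\tau}$, with $h_{0}$ in this kernel. Then
$\mathcal{G}(v)=C\hat{\mathcal{G}}(s_{0})$. The interpolation error has $2k+1$
zeros in $[A,B]$, counted with multiplicity. By Rolle's theorem, each
first-order factor of $R(D)^{2}$ removes at most one of them. Hence for some
$\tau\in[A,B]$,
\[
CR(s_{0})^{2}e^{s_{0}\tau}=R(D)^{2}v(\tau)
=\sum_{i,j=0}^{k}R_{i}R_{j}v^{(i+j)}(\tau)\geq0,
\]
where the $R_{i}$ are the coefficients of $R$ and $k\leq p$. So $C\geq0$ and
$\mathcal{G}(v)\geq0$.

\subsection*{The counterexamples}

In both examples the gradient is $(1,x^{-1})^{T}$, and the variance at
$\beta_{1}=\beta_{2}=0$ is $x(1-x)$. With $u=32x\in[1,25]$, the problem is
equivalent to linear regression on $\boldsymbol{f}(u)=(1,u)^{T}$ with variance
$\omega(u)=u^{3}(32-u)$. Let $\xi$ have weights proportional to
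$33363\,\omega(1)$, $68\,\omega(3)$, and $9\,\omega(25)$ at the points $1$,
$3$, and $25$. Then
\[
M(\xi)\propto\begin{pmatrix}190 & 192\\ 192 & 225\end{pmatrix},\qquad
\boldsymbol{f}(u)^{T}M(\xi)^{-1}\boldsymbol{f}(u)\propto
K(u)=190u^{2}-384u+225,
\]
and $\omega(u)-K(u)=(u-1)(u-3)^{2}(25-u)$. So $K/\omega$ is maximal exactly at
the three support points, and $\xi$ is D-optimal by the equivalence theorem
\cite{KW}. Every D-optimal design is concentrated on these points and has the
matrix $M(\xi)$, which determines the three weights. Hence the maximal
determinant over two-point designs is strictly smaller than $|M(\xi)|$. The
maxima over two-point designs and over all designs are both continuous in
$(\beta_{1},\beta_{2})$, so the strict inequality persists for small positive
values.

\end{document}
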